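\documentclass{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,hyperref}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}

\begin{document}
\title{Improving the Rayleigh limit of sparse super resolution\\ by a constant factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Point sources can be recovered from their low frequency Fourier coefficients in a well-conditioned way if they are sufficiently far apart. Measuring the condition by the \textit{Cram\'er-Rao lower bound}, Hockmann proved that it suffices in dimension $d$ for the product of separation and bandlimit to exceed the \textit{Rayleigh limit} $j_{d/2,1}/\pi\sim d/(2\pi)$. We show that $d/\pi^2+O(d^{1/3})$ suffices, for any number and any arrangement of sources. Hence, the resolution limit is asymptotically at most $2/\pi$ times the Rayleigh limit. We also give a bound in closed form, which replaces the constant $1.22$ by $1.19$ in the plane and $1.43$ by $1.37$ in space.
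\end{abstract}

\section{Introduction}

Sparse super resolution (SR) asks for the nodes $t$ and weights $\alpha_t$ of a measure
\[
 \mu=\sum_{t\in Y}\alpha_t\delta_t
\]
on the $d$-dimensional torus, given noisy values of its Fourier coefficients in a ball of radius $n$. It is a standard model for imaging point sources through a circular aperture. Its difficulty depends on the product of $n$ and the separation $\sep Y$ of the nodes.

Ferreira Da Costa and Mitra \cite{FM} proposed to measure this difficulty, independently of any algorithm, by the \textit{Cram\'er-Rao} (CR) lower bound, and they treated the case $d=1$. Using a minorant from \cite{HK}, Hockmann \cite{Ho} proved that SR is well-conditioned in this sense if $n\sep Y\geq\tilde q>j_{d/2,1}/\pi$. This is sharp for $d=1$. For $d=2$ it is Rayleigh's constant $1.22$, while the hexagonal examples of Chen and Moitra \cite{CM} give the lower bound $\sqrt{4/3}\approx1.155$. More recent work deals with two-sided bounds for weighted Vandermonde matrices \cite{GFL} and with clustered nodes \cite{DB}. We know of no published improvement of Hockmann's constant.

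Two results from discrete geometry suggest that there is room in high dimensions. In the related transference problem for lattices, Aggarwal and Stephens-Davidowitz \cite{AS} lowered the constant $1/(2\pi)\approx0.159$ to $0.1275$ by means of packing bounds. Moreover, the sign uncertainty radii were shown in \cite[Ch.\,1]{OA} to be $(1/\pi+o(1))\sqrt d$, as conjectured in \cite{ACHLT}. For SR, one has to control arbitrary node sets, complex coefficients and the derivatives with respect to the nodes.

\subsection{Contributions and outline of the paper}

Our main result, Theorem~\ref{thm:main}, bounds the resolution limit by $d/\pi^2+O(d^{1/3})$, where $1/\pi^2\approx0.101$. It also contains an explicit bound for every $d\geq2$. In contrast to \cite{Ho}, our test functions do not vanish beyond the separation distance, so that different nodes interact. In high dimensions we dominate this interaction by a positive definite function. For the explicit bound we control it by a packing of spherical caps.

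Subsection~\ref{sub:CR} states the results and compares them with lower bounds. The test functions are introduced in Subsection~\ref{sub:adm} and applied in Subsection~\ref{sub:prop}. They are constructed in Subsections~\ref{sub:mellin} and~\ref{sub:explicit}.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm and the induced operator norm, $A^*$ for the conjugate transpose, and $\succeq$ for the semidefinite order. Smallest singular values and eigenvalues are $\sigma_{\min}$ and $\lambda_{\min}$. The first positive zero of the Bessel function $J_\nu$ is $j_{\nu,1}$, and $\mathrm B$ is the beta function. The Fourier transform is $\hat\psi(v)=\int_{\R^d}\psi(x)\e^{-2\pi\ii v\cdot x}\dd x$. A radial function and its profile carry the same name.

For $X\subset\R^d$, let $\sep X$ be the infimum of the distances between distinct points of $X$. For a finite set $Y\subset\T^d=\R^d/\Z^d$ we put $\sep Y:=\sep(Y+\Z^d)\leq1$.\footnote{Thus the integer translates of a node count as its neighbours, as in \cite[Eq.\,(7)]{GFL}. This affects the condition $n\sep Y\geq\tilde q$ only for $n<\tilde q$. The Poisson summation argument in \cite{Ho} relies on the same convention.}

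\section{Main results}

\subsection{Cram\'er-Rao lower bound}\label{sub:CR}

Let $\mathcal I=\{k\in\Z^d:\|k\|\leq n\}$. We observe $\sum_{t\in Y}\alpha_t\e^{-2\pi\ii t\cdot k}$ for $k\in\mathcal I$ with additive noise of law $\mathcal{CN}(0,\delta^2I)$. The CR bound says that the covariance of an unbiased estimator of $(\alpha,Y)$ dominates the inverse of the \textit{Fisher information matrix}. By \cite[Cor.\,2.2]{Ho}, this matrix is
\[
 J(\alpha,Y)=\delta^{-2}D_\alpha^*V^*VD_\alpha,\qquad V=(\mathscr A,\tilde{\mathscr A}_1,\dots,\tilde{\mathscr A}_d),
\]
where $D_\alpha=\diag(I,\diag\alpha,\dots,\diag\alpha)$ and
\[
 \mathscr A=\bigl(\e^{-2\pi\ii t\cdot k}\bigr)_{k\in\mathcal I,\,t\in Y},\qquad
 \tilde{\mathscr A}_s=\bigl(-2\pi\ii k_s\e^{-2\pi\ii t\cdot k}\bigr)_{k\in\mathcal I,\,t\in Y}.
\]
We understand $\sigma_{\min}^2(V)$ as $\lambda_{\min}(V^*V)$, so that
\begin{equation}\label{eq:JV}
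 \lambda_{\min}(J(\alpha,Y))\geq\delta^{-2}\min\bigl(1,\min_t|\alpha_t|^2\bigr)\,\sigma_{\min}^2(V).
\end{equation}

\begin{definition}[Condition via CR, cf.\ {\cite[Def.\,2.3]{Ho}}]\label{def:cond}
We call SR \textit{well-conditioned} for $\tilde q>0$ if for every $\alpha_{\min}>0$ there is $c>0$ such that $\lambda_{\min}(J(\alpha,Y))\geq c\,\delta^{-2}n^d$ for all $n,Y,\alpha$ with $n\sep Y\geq\tilde q$ and $\min_t|\alpha_t|\geq\alpha_{\min}$. The infimum $q_d^*$ of these $\tilde q$ is the \textit{resolution limit}.
\end{definition}

In these terms, \cite[Cor.\,2.5]{Ho} states that $q_d^*\leq j_{d/2,1}/\pi$. Our improvement rests on the following estimate.

\begin{proposition}[Conditioning of the block Vandermonde matrix]\label{prop:V}
There is an absolute constant $C$ such that the following holds for every $d\geq2$ with some $c_d>0$. If
\[
 n\sep Y\geq\min\Bigl(\frac d{\pi^2}+Cd^{1/3},\ \kappa_d\Bigr),\qquad
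 \kappa_d:=\frac2\pi\sqrt{\frac{d^2+12d+24.4}{15}},
\]
then $\sigma_{\min}^2(V)\geq c_dn^d$.
\end{proposition}
\begin{proof}
This is proved in Subsection~\ref{sub:prop}.
\end{proof}

\begin{thm}[Resolution limit]\label{thm:main}
For all $d\geq2$ we have
\[
 q_d^*\leq\frac d{\pi^2}+Cd^{1/3}\qquad\text{and}\qquad q_d^*\leq\kappa_d .
\]
In particular, $q_2^*<1.19$, $q_3^*<1.37$ and
\[
 \limsup_{d\to\infty}\frac{q_d^*}{j_{d/2,1}/\pi}\leq\frac2\pi .
\]
\end{thm}
\begin{proof}
Insert Proposition~\ref{prop:V} into \eqref{eq:JV} and use $j_{\nu,1}>\nu$.
\end{proof}

For comparison, we record two standard obstructions. First, a maximal set with $\sep Y\geq\tilde q/n$ has at least $v_d^{-1}(n/\tilde q)^d$ nodes, where $v_d\leq(2\pi\e/d)^{d/2}$ is the volume of the unit ball. Since $|\mathcal I|\sim v_dn^d$, the matrix $V$ has a nontrivial kernel for large $n$ if $\tilde q<d/(2\pi\e)$.

Second, let $\mathcal L\supset\Z^d$ be a lattice with dual $\mathcal L^*$, and let $Y=\mathcal L/\Z^d$. Then $\sum_{t\in Y}\e^{-2\pi\ii t\cdot k}=0$ for $k\in\Z^d\setminus\mathcal L^*$, so the columns of $\tilde{\mathscr A}_1$ add up to zero if $n<\sep\mathcal L^*$. Up to scaling, such lattices are dense among all lattices. Consequently,
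\[
 q_d^*\geq\frac d{2\pi\e}\qquad\text{and}\qquad q_d^*\geq\sep\mathcal L\cdot\sep\mathcal L^*\quad\text{for every lattice }\mathcal L\subset\R^d .
\]
Table~\ref{tab} lists the resulting values. We do not determine $q_d^*$ for any $d\geq2$, and we have not computed the constant $C$.

\begin{table}[ht]
\centering
\begin{tabular}{l|cccccc}
$d$&2&3&4&8&24&$d\to\infty$\\\hline
Rayleigh limit \cite{Ho}&1.220&1.430&1.635&2.415&5.315&$\sim d/(2\pi)$\\
Theorem~\ref{thm:main}&1.190&1.370&1.546&2.233&4.900&$\sim d/\pi^2$\\
Lower bound&1.154&1.224&1.414&2&4&$d/(2\pi\e)$
\end{tabular}
\caption{Bounds on $q_d^*$. The five numerical lower bounds come from the hexagonal lattice, $D_3$, $D_4$, $E_8$ and the Leech lattice.}
\label{tab}
\end{table}

\subsection{Admissible functions}\label{sub:adm}

With a radial function $\psi\in C^2(\R^d)$ we associate the matrix kernel
\[
 K=K_\psi=\begin{pmatrix}\psi&-\nabla\psi^\top\\ \nabla\psi&-\nabla^2\psi\end{pmatrix}.
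\]
In \cite{Ho}, the support of $\psi$ is so small that only $K(0)$ enters the estimates. We replace this requirement by the inequality that is needed in the proof.

\begin{definition}[Admissible function]\label{def:adm}
Let $q,R>0$. A real radial function $\psi\in C^2(\R^d)$ is \textit{$(q,R)$-admissible} if
\begin{enumerate}
\item[(i)] $\|K(x)\|=O(\|x\|^{-d-1})$ and $\hat\psi(v)=O(\|v\|^{-d-3})$ at infinity,
\item[(ii)] $\hat\psi(v)\leq0$ for $\|v\|\geq R$,
\item[(iii)] there is $c>0$ such that all finite $X\subset\R^d$ with $\sep X\geq q$ and all $w_x\in\C^{d+1}$ satisfy
\[
 \sum_{x,x'\in X}w_x^*K(x-x')w_{x'}\geq c\sum_{x\in X}\|w_x\|^2 .
\]
\end{enumerate}
\end{definition}

One way to verify (iii) is a weighted form of the Cohn-Elkies argument \cite{CE}. A similar argument bounds average kissing numbers in \cite[Sec.\,5.5]{ACHLT} and \cite[Sec.\,4]{DKO}.

\begin{lemma}[Positive definite majorant]\label{lem:major}
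Let $f$ be real, radial and continuous with $f,\hat f\in L^1(\R^d)$ and $\hat f\geq0$. If $\lambda_{\min}(K(0))>f(0)$ and $\|K(x)\|\leq-f(x)$ for $\|x\|\geq q$, then (iii) holds.
\end{lemma}
\begin{proof}
The left-hand side in (iii) is at least
\[
 \bigl(\lambda_{\min}(K(0))-f(0)\bigr)\sum_x\|w_x\|^2+\sum_{x,x'}f(x-x')\|w_x\|\|w_{x'}\|.
\]
The last sum is nonnegative because $\hat f\geq0$.
\end{proof}

The following two lemmata provide our test functions.

\begin{lemma}[High dimensions]\label{lem:mellin}
For every sufficiently large even $d$ there is a $(q,R)$-admissible function with $qR=d/\pi^2+O(d^{1/3})$.
\end{lemma}

\begin{lemma}[Explicit function]\label{lem:explicit}
For $d\geq2$ let $\beta=(d^2+12d+24.4)/3$ and $\varphi(x)=\max(1-\|x\|^2,0)^3$. Then $(\beta+\Delta)(\varphi*\varphi)$ is $(q,R)$-admissible with $q=4/\sqrt5$ and $R=\sqrt\beta/(2\pi)$, so that $qR=\kappa_d$.
\end{lemma}

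The ansatz $(\beta+\Delta)(\varphi*\varphi)$ is that of \cite{KL,HK,Ho}. What changes here is the choice of $\varphi$ and the fact that the support radius $2$ exceeds $q$.

The constant $1/\pi^2$ is the best that Lemma~\ref{lem:major} can give. Indeed, suppose that $\psi$ satisfies (i) and (ii) and that $f$ is as in that lemma. Then $h=-\Delta\psi/d-f$ satisfies $h(0)>0$ and $h(x)\geq0$ for $\|x\|\geq q$, while $\hat h(v)\leq0$ for $v=0$ and for $\|v\|\geq R$. By the definition of the sign uncertainty constant $\mathrm A_-(d)$ in \cite{CG}, this forces $qR\geq\mathrm A_-(d)^2$. Finally, $\mathrm A_-(d)^2=(1/\pi^2+o(1))d$ by \cite[Ch.\,1]{OA}.

\subsection{Proof of Proposition~\ref{prop:V}}\label{sub:prop}

We use Poisson summation as in \cite{FM,Ho}, but keep the off-diagonal terms. Let $\psi$ be $(q,R)$-admissible and $n\sep Y\geq qR$. Put $s=n/R$, so that $s\geq s\sep Y\geq q$. Group the entries of $u\in\C^{|Y|(d+1)}$ by nodes as $(a_t,b_t)\in\C\times\C^d$, and set $w_t=(a_t,sb_t)$ and $p(v)=(1,-2\pi\ii v)$. The entries of $Vu$ are the values on $\mathcal I$ of
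\[
 S(k)=\sum_{t\in Y}p(k/s)^\top w_t\,\e^{-2\pi\ii t\cdot k},\qquad k\in\Z^d .
\]
We have $\hat K=\hat\psi\,\bar pp^\top$, and (i) justifies Poisson's formula for $K$. Together with (ii), this gives
\[
 \|\hat\psi\|_\infty\|Vu\|^2\geq\sum_{k\in\Z^d}\hat\psi(k/s)|S(k)|^2
 =s^d\sum_{t,t'\in Y}\sum_{\ell\in\Z^d}w_t^*K\bigl(s(t-t'+\ell)\bigr)w_{t'} .
\]
Choose representatives of $Y$ in $[0,1)^d$ and apply (iii) to $X=s(Y+\{1,\dots,N\}^d)$, repeating the vectors $w_t$ periodically. Dividing by $N^d$ and letting $N\to\infty$ shows that the last triple sum is at least $c\sum_t\|w_t\|^2$. Hence
\[
 \sigma_{\min}^2(V)\geq\frac{c\min(1,q^2)}{R^d\|\hat\psi\|_\infty}\,n^d .
\]

Lemma~\ref{lem:explicit} now gives the bound $\kappa_d$, and Lemma~\ref{lem:mellin} gives the other bound for large even $d$. For large odd $d$, we pass to $Y\times\{0\}\subset\T^{d+1}$, which has the same separation, and extend $u$ by zeros to $u'$. The corresponding matrix $V'$ satisfies $\|V'u'\|^2\leq(2n+1)\|Vu\|^2\leq3n\|Vu\|^2$, so the result in dimension $d+1$ applies. For the finitely many remaining $d$, we enlarge $C$ until $d/\pi^2+Cd^{1/3}\geq\kappa_d$.\qed

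\subsection{Proof of Lemma~\ref{lem:mellin}}\label{sub:mellin}

For a radial function $h$ let $M_h(z)=\int_0^\infty h(r)r^{z-1}\dd r$. The formula for the Fourier transform of $\|x\|^{-z}$, see \cite[Ch.\,V, \S1]{St}, gives for radial Schwartz functions
\begin{equation}\label{eq:FM}
 M_{\hat h}(z)=\gamma(z)M_h(d-z),\qquad \gamma(z)=\pi^{d/2-z}\frac{\Gamma(z/2)}{\Gamma((d-z)/2)},\qquad \Re z=\frac d2 .
\end{equation}
By Plancherel's theorem, this extends to all radial $h\in L^2(\R^d)$.

The idea of reaching the radius $\sqrt d/\pi$ by solving \eqref{eq:FM} with a function of nearly constant modulus on $\Re z=d$ comes from \cite[Ch.\,1]{OA}. We use a solution in closed form and give our functions algebraic tails, which makes it easy to compare $f$ with the derivatives of $\psi$.

Throughout, $d$ is even and large, implied constants are absolute unless they carry the index $d$, and
\[
 D=d+4,\qquad L=d+8,\qquad T=d^{2/3}.
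\]

\paragraph{Step 1: A solution of the functional equation.}
Define
\[
 E(z)=\Bigl(\frac L\pi\Bigr)^{z/2}\prod_{j=0}^{L/2-1}\frac{\Gamma\bigl(\frac{z+2j}{2L}\bigr)}{\Gamma\bigl(\frac{2D-z+2j}{2L}\bigr)} .
\]
This function is positive on $(0,2D)$, and it is holomorphic in $\Re z>-2$ apart from a simple pole at $0$. By Stirling's formula, $E(x+\ii t)=O_d(|t|^{(x-D)/2})$ as $|t|\to\infty$, uniformly for $-1\leq x\leq D+1$. Since $2D=d+L$, Gauss's multiplication formula yields
\begin{equation}\label{eq:FE}
 \frac{E(z)}{E(d-z)}=\Bigl(\frac L\pi\Bigr)^{z-d/2}\prod_{j=0}^{L-1}\frac{\Gamma\bigl(\frac z{2L}+\frac jL\bigr)}{\Gamma\bigl(\frac{d-z}{2L}+\frac jL\bigr)}=\gamma(z).
\end{equation}

Let $\Lambda=\{D+2j+2Lk:0\leq j<L/2,\ k\geq0\}$. This is a subset of $\{D,D+2,\dots\}$ which contains $D$ and $L$. In particular, $\sum_{\lambda\in\Lambda}\lambda^{-3}\leq1/(4d^2)$. The Weierstrass product of $\Gamma$ gives
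\begin{equation}\label{eq:Theta}
 E(D-p)=E(D)\,r_0^{-p}\,\Theta(p),\qquad
 \Theta(p)=\prod_{\lambda\in\Lambda}\frac{\lambda+p}{\lambda-p}\,\e^{-2p/\lambda},
\end{equation}
where
\[
 \log r_0=\frac12\log\frac L\pi+\frac1L\sum_{j=0}^{L/2-1}\frac{\Gamma'}{\Gamma}\Bigl(\frac12+\frac{j-2}L\Bigr).
\]
The second term equals $\int_{1/2}^1\Gamma'/\Gamma+O(1/d)=-\frac12\log\pi+O(1/d)$. Therefore
\begin{equation}\label{eq:r0}
 r_0^2=\frac d{\pi^2}+O(1).
\end{equation}

\paragraph{Step 2: The functions and their values at zero.}
Let $m(p)=p^{1/2}(1+p)^{-6}$ with the principal branch. We define real radial functions $g,\psi,f,f^\sharp$ by $h(r)=\frac1{2\pi\ii}\int_{\Re z=d/2}M_h(z)r^{-z}\dd z$, where
\begin{align*}
 M_g(z)&=E(z)\,m\Bigl(\frac{D-z}T\Bigr),& M_f(z)&=\frac{M_g(z)}{(z+4)^2},\\
 M_\psi(z)&=E(z)\,m\Bigl(\frac{z+4}T\Bigr),& M_{f^\sharp}(z)&=\frac{M_\psi(z)}{(D-z)^2}.
\end{align*}
Moving the line to $\Re z=-1$ shows that each function is continuous at the origin with $h(0)=\operatorname{Res}_0M_h$. Moving it to $\Re z=d+3$ shows that $h(r)=O_d(r^{-d-3})$. By \eqref{eq:FM} and \eqref{eq:FE}, we have $\hat\psi=g$ and $\hat f=f^\sharp$. In particular, $\psi\in C^2(\R^d)$.

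By \eqref{eq:FE}, $\varrho:=\operatorname{Res}_0E=|S^{d-1}|E(d)>0$. Thus $\psi(0)=\varrho\,m(4/T)$ and $f(0)=\varrho\,m(D/T)/16$. The matrix $K(0)$ is diagonal, and its last $d$ entries equal
\[
 -\frac{\Delta\psi(0)}d=\frac{4\pi^2}d|S^{d-1}|M_g(d+2)
 =\varrho\,\frac{4\pi^2r_0^2}d\,\frac{\Theta(2)}{\Theta(4)}\,m(2/T)=(4+o(1))\,\varrho\,m(2/T).
\]
Here we used $\log\Theta(p)=O(\sum\lambda^{-3})$ for $0\leq p\leq4$. The numbers $m(2/T)$ and $m(4/T)$ have order $d^{-1/3}$, whereas $m(D/T)$ has order $d^{-11/6}$. Hence, for large $d$,
\begin{equation}\label{eq:diag}
 \lambda_{\min}(K(0))>f(0).
\end{equation}

\paragraph{Step 3: The tails of $g$ and $f$ are negative.}
Put $y=\log(r/r_0)$. We move the line of integration for $g$ to $\Re z=D$, up to which $M_g$ is continuous. By \eqref{eq:Theta},
\[
 g(r)=E(D)\,r^{-D}\,T\,H(Ty),\qquad H(u)=\frac1{2\pi}\int_\R\e^{-\ii\chi(\tau)}m(\ii\tau)\e^{\ii\tau u}\dd\tau,
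\]
where $\chi(\tau)=2\sum_{\lambda}\bigl(T\tau/\lambda-\arctan(T\tau/\lambda)\bigr)$. We have $\chi(0)=\chi'(0)=0$ and
\[
 |\chi''(\tau)|\leq4T^3|\tau|\sum_\lambda\lambda^{-3}\leq|\tau| .
\]
Consequently, $(\e^{-\ii\chi(\tau)}-1)m(\ii\tau)$ is a $C^2$ function. The function and its first two derivatives are $O(\min(|\tau|^{3/2},|\tau|^{-3/2}))$. Two integrations by parts give, uniformly in $d$,
\[
 H(u)=\frac1{2\pi\ii}\int_{\ii\R}m(p)\e^{pu}\dd p+O(u^{-2}),\qquad u>0 .
\]
In this integral we turn the contour to the rays $\arg p=\pm3\pi/4$ and substitute $p=\zeta/u$. Dominated convergence and Hankel's formula show that it is asymptotic to $u^{-3/2}/\Gamma(-1/2)=-u^{-3/2}/(2\sqrt\pi)$ as $u\to\infty$. So there is an absolute constant $u_0>0$ with $H(u)\leq-u^{-3/2}/4$ for $u\geq u_0$.

Set
\[
 R=r_0\e^{u_0/T},\qquad W(r)=E(D)\,r_0\,r^{-D-1}.
\]
Since $y^{3/2}\leq\e^y=r/r_0$ for $y\geq0$, we obtain
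\[
 g(r)\leq-\tfrac14T^{-1/2}W(r)\qquad\text{for }r\geq R,
\]
which proves (ii). Moreover, $\int_1^\infty\rho^{-z-5}\log\rho\dd\rho=(z+4)^{-2}$ and Fubini's theorem give, for large $d$,
\begin{equation}\label{eq:ftail}
 f(r)=\int_1^\infty g(\rho r)\rho^{-5}\log\rho\dd\rho\leq-\frac{W(r)}{4T^{1/2}(D+5)^2}\leq-d^{-3}W(r),\qquad r\geq R .
\end{equation}

\paragraph{Step 4: The tail of $K$.}
We have $2/\lambda\leq\int_{\lambda-1}^{\lambda+1}\dd s/s$, and the intervals $(\lambda-1,\lambda+1)$, $\lambda\in\Lambda$, are disjoint. Therefore
\[
 \log|\Theta(-1-\ii t)|=\sum_\lambda\Bigl(\frac2\lambda-\int_{\lambda-1}^{\lambda+1}\frac{s\dd s}{s^2+t^2}\Bigr)
 \leq\int_1^\infty\Bigl(\frac1s-\frac s{s^2+t^2}\Bigr)\dd s=\frac12\log(1+t^2).
\]
On the line $z=D+1+\ii t$, it follows that $|M_\psi(z)|\leq E(D)\,r_0\,|z|\,(T/|z|)^{11/2}$. We move the integral for $\psi$ to this line and differentiate under the integral sign. For $r\geq1$ and $j=0,1,2$, this yields
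\[
 |\psi^{(j)}(r)|\leq W(r)\,T^{11/2}\int_\R|D+1+\ii t|^{-5/2}\dd t=O(d^{13/6})\,W(r).
\]
The eigenvalues of $\nabla^2\psi$ are $\psi''(r)$ and $\psi'(r)/r$. Hence, for large $d$,
\begin{equation}\label{eq:Ktail}
 \|K(x)\|\leq d^3\,W(\|x\|),\qquad\|x\|\geq1 .
\end{equation}
Together with the decay of $g$, this proves (i).

\paragraph{Step 5: The function $\hat f$ is nonnegative.}
Let $L'=L+T\leq2L$. The substitution $z=D-p$ gives $\hat f(r)=E(D)\,m(L/T)\,r^{-D}G(y)$, where
\[
 G(y)=\frac1{2\pi\ii}\int_{\Re p=1}\frac{U(p)\e^{py}}{p^2}\dd p,\qquad
 U(p)=\Theta(p)\Bigl(1-\frac pL\Bigr)^{1/2}\Bigl(1-\frac p{L'}\Bigr)^{-6}.
\]
On $\Re p=1$, the partial products of $\Theta$ are bounded in modulus by $\Theta(1)$. By dominated convergence, it suffices to prove $G\geq0$ with $\Lambda$ replaced by its $N$ smallest elements, for every $N\geq3$. We make this replacement for the rest of the step. The truncated set still contains $D$ and $L$. Put
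\[
 y_0=-U'(0)=\frac1{2L}-\frac6{L'}<0 .
\]

\textit{Case $y\geq y_0$.} We have $|U(\ii t)|=(1+t^2/L^2)^{1/4}(1+t^2/L'^2)^{-3}\leq1$. We subtract $\int_{\Re p=1}p^{-2}\dd p=0$ and move the line to the imaginary axis. The remaining simple pole at $0$ contributes half of its residue, so
\[
 G(y)=\frac{y-y_0}2+\frac1{2\pi}\int_\R\frac{1-\Re\bigl(U(\ii t)\e^{\ii ty}\bigr)}{t^2}\dd t\geq0 .
\]

\textit{Case $y<y_0$.} We integrate along a curve on which the integrand is positive, as in Zolotarev's formula for stable densities \cite{Zo}. Let $\phi$ be the logarithm of $U(p)\e^{py}p^{-2}$ in the upper half plane which extends to a real function on $(0,D)$. Put $b=2\sum_\lambda\lambda^{-1}-y>0$. Then $\e^{\phi(p)}=O_{d,N}(|p|^{-2})$ as $p\to\infty$ in the first quadrant. For $p=x+\ii t$ with $x,t>0$, we compute
\[
 \frac1t\,\frac{\partial}{\partial x}\Im\phi(p)
 =\sum_\lambda\Bigl(\frac1{|\lambda-p|^2}-\frac1{|\lambda+p|^2}\Bigr)-\frac1{2|L-p|^2}+\frac6{|L'-p|^2}+\frac2{|p|^2}.
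\]
This is positive. Indeed, all brackets are positive, and the bracket for $\lambda=L$ together with $2/|p|^2$ exceeds $1/|L-p|^2$.

On the imaginary axis, $y<y_0$ and $L\in\Lambda$ imply
\[
 \Im\phi(\ii t)=-\pi+ty-2\sum_\lambda\Bigl(\frac t\lambda-\arctan\frac t\lambda\Bigr)-\frac12\arctan\frac tL+6\arctan\frac t{L'}\leq-\pi .
\]
As $x\to\infty$, we have $\Im\phi(x+\ii t)\to b(t_*-t)$, where $t_*=\pi(N+11/2)/b$. Thus, for each $t\in(0,t_*)$ there is exactly one $x(t)>0$ for which $\phi(x(t)+\ii t)$ is real. The function $x(t)$ is smooth by the implicit function theorem.

We need the behaviour of this curve at its ends. Since $\Im\phi(x+\ii t_*)<0$ for each fixed $x>0$, we have $x(t)\to\infty$ as $t\uparrow t_*$. On $(0,D)$, the derivative $\phi'$ tends to $-\infty$ at $0$ and to $+\infty$ at $D$, and $\Im\phi(x+\ii t)=t\phi'(x)+o(t)$ for fixed $x$. So $x(t)$ stays in a compact subset of $(0,D)$ as $t\downarrow0$.

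By Cauchy's theorem and conjugate symmetry, $\pi G(y)=\Im\int_{x(\varepsilon)}^{x(\varepsilon)+\ii\infty}\e^{\phi(p)}\dd p$ for small $\varepsilon>0$. We deform this path into three pieces: the vertical segment up to height $\varepsilon$, the curve $x(t)+\ii t$ for $\varepsilon\leq t\leq t_*-\varepsilon$, and the vertical ray above its end point. The contributions of the segment and the ray tend to zero with $\varepsilon$. Hence
\[
 G(y)=\frac1\pi\int_0^{t_*}\e^{\phi(x(t)+\ii t)}\dd t\geq0 .
\]

\paragraph{Step 6: Conclusion.}
Let $q=\e^{1/T}R$ and $f_1(x)=f(\e^{-1/T}x)$. Then $\hat f_1\geq0$ and $f_1(0)=f(0)$. For $\|x\|\geq q$ and large $d$, the estimates \eqref{eq:ftail} and \eqref{eq:Ktail} give
\[
 -f_1(x)\geq d^{-3}\e^{(D+1)/T}W(\|x\|)\geq d^3\,W(\|x\|)\geq\|K(x)\|,
\]
because $(D+1)/T\geq d^{1/3}$. In view of \eqref{eq:diag}, Lemma~\ref{lem:major} yields (iii). Finally, \eqref{eq:r0} shows that
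\[
 qR=r_0^2\,\e^{(2u_0+1)/T}=\frac d{\pi^2}+O(d^{1/3}),
\]
which completes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:explicit}}\label{sub:explicit}

The transform $\hat\varphi(v)$ is a real multiple of $J_{d/2+3}(2\pi\|v\|)/\|v\|^{d/2+3}$. Hence $(\beta-4\pi^2\|v\|^2)\hat\varphi(v)^2$ is $O_d(\|v\|^{-d-5})$ and nonpositive for $\|v\|\geq R$. Since $\varphi*\varphi$ has compact support, this gives the required smoothness, (i) and (ii). We prove (iii) by diagonal dominance.

\paragraph{Step 1: A formula for the kernel.}
Let $a=(d+5)/2$ and
\[
 F(y)=\frac16\int_0^y(y-\rho)^3\rho^a(1-\rho)^{-1/2}\dd\rho,\qquad\text{so that}\qquad F^{(4)}(y)=y^a(1-y)^{-1/2}.
\]
Up to positive factors, $\varphi$ is the marginal on $\R^d$ of the uniform measure on the unit sphere of $\R^{d+8}$, and the convolution square of that measure has density $F^{(4)}(1-\|z\|^2/4)$ on $\|z\|<2$. Integrating out eight variables shows that $(\varphi*\varphi)(x)$ is a positive multiple of $F(y)$, where from now on $y=1-\|x\|^2/4$.

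After normalisation, our function is therefore $\psi(x)=P(y)$ for $\|x\|\leq2$, with
\begin{align*}
 P&=\beta F+(1-y)F''-\tfrac d2F',\\
 P'&=\beta F'+(1-y)F'''-\tfrac{d+2}2F'',\\
 P''&=\beta F''+(1-y)F^{(4)}-\tfrac{d+4}2F''' .
\end{align*}
With $\xi=x/\|x\|$ and $Q=(1-y)P''-P'/2$, we have
\begin{equation}\label{eq:der}
 \nabla\psi=-\sqrt{1-y}\,P'\xi,\qquad -\nabla^2\psi=-Q\,\xi\xi^\top+\tfrac12P'\,(I-\xi\xi^\top).
\end{equation}

At the origin, $K(0)=\diag(P(1),\frac12P'(1)I)$. With $B=\mathrm B(\frac{d+7}2,\frac12)$, the beta integrals give
\[
 F'(1)=\frac{3B}{2(d+8)(d+10)},\qquad \frac{F''(1)}{F'(1)}=\frac{2(d+10)}3,\qquad \frac{F(1)}{F'(1)}=\frac5{3(d+12)} .
\]
Thus $P'(1)=\frac{22}{15}F'(1)$ and $P(1)=\bigl(\frac d{18}+\frac{122}{9(d+12)}\bigr)F'(1)\geq F'(1)$. It follows that
\begin{equation}\label{eq:K0}
 K(0)\succeq\frac{1.1\,B}{(d+8)(d+10)}\,I .
\end{equation}

\paragraph{Step 2: The interaction of two nodes.}
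Let $q\leq\|x\|<2$, that is, $0<y\leq1/5$. The series expansion of $F^{(4)}$ has positive coefficients, so
\[
 F'''\geq\frac{2y^{a+1}}{d+7}\qquad\text{and}\qquad F^{(j)}\leq\frac y{a+4-j}F^{(j+1)}\quad(0\leq j\leq3).
\]
Since $\beta\leq(d+3)(d+9)/3$, we get $\beta F^{(j)}\leq\frac{2(d+3)}{15}F^{(j+1)}\leq\frac d2F^{(j+1)}$ for $j\leq2$. Consequently,
\begin{gather*}
 0\leq P\leq(1-y)F'',\qquad(1-2y)F'''\leq P'\leq(1-y)F''',\\
 (1-2y)F^{(4)}\leq P''\leq(1-y)F^{(4)}-\tfrac{11d+48}{30}F''' .
\end{gather*}
These inequalities imply
\[
 0\leq Q\leq(1-y)^{3/2}y^a-\tfrac{44d+237}{150}F'''\leq\bigl((1-y)^{3/2}-0.48y\bigr)y^a .
\]
Put $\omega=5^{-a}(5y)^{(d+1)/2}$, so that $y^a=(5y)^2\omega$. The functions $5y\bigl((1-y)^{3/2}-0.48y\bigr)$ and $2y\sqrt{1-y}$ increase on $[0,1/5]$. Evaluating them at $1/5$, we obtain
\[
 Q\leq0.62\,\omega,\qquad P'\leq\frac{0.36}{d+7}\,\omega,\qquad P\leq\frac{0.16}{(d+7)^2}\,\omega .
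\]

Write $w\in\C^{d+1}$ as $(w_0,w_\parallel\xi+w_\perp)$ with $w_\perp\perp\xi$. We use \eqref{eq:der} and the inequality of arithmetic and geometric means, with $0.36^2=6.48\cdot0.02$ for the mixed terms. This gives
\begin{equation}\label{eq:N}
 |w^*K(x)w'|\leq\tfrac12\bigl(N_x(w)+N_x(w')\bigr),
\end{equation}
where
\[
 N_x(w)=N_{-x}(w)=\omega\Bigl(\frac{6.64}{(d+7)^2}|w_0|^2+0.64\,|w_\parallel|^2+\frac{0.18}{d+7}\|w_\perp\|^2\Bigr).
\]

\paragraph{Step 3: Summation over the neighbours.}
Let $C_x\subset S^{d-1}$ be the open cap with centre $\xi$ and angular radius $\vartheta_x=\arcsin(\sqrt{5y}/2)\leq\pi/6$. With $s=\|x\|^2/q^2\geq1$, we have $\cos^2\vartheta_x=s-1/4$ and
\[
 3s\bigl(s-\tfrac14\bigr)-\bigl(s+\tfrac12\bigr)^2=(s-1)\bigl(2s+\tfrac14\bigr)\geq0 .
\]
By the law of cosines, $\frac{\sqrt3}2q\,C_x$ therefore lies in the open ball of radius $q/2$ around $x$. Hence $C_x$ and $C_{x'}$ are disjoint whenever $\|x-x'\|\geq q$.

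Normalise the surface measure $\varsigma$ so that the polar angle has density $(d-1)\sin^{d-2}\vartheta$, and let $M_x=\int_{C_x}\zeta\zeta^\top\dd\varsigma(\zeta)$. The same integral over the whole sphere is $B_0I$ with $B_0=\mathrm B(\frac{d+1}2,\frac12)$. Thus
\begin{equation}\label{eq:caps}
 \sum_xM_x\preceq B_0I
\end{equation}
for every set of points in $\{q\leq\|x\|<2\}$ with separation at least $q$.

Let $\eta_d=1-0.134\frac{d-1}{d+1}$ and $A_d=2^{d-1}5^{-a}/\eta_d$. We have $\sqrt{1-\rho^2}\geq1-0.536\rho^2$ on $[0,1/2]$. So the eigenvalues of $M_x$ on $\xi$ and on $\xi^\perp$ are, respectively,
\begin{align*}
 (d-1)\int_0^{\sin\vartheta_x}\rho^{d-2}\sqrt{1-\rho^2}\dd\rho&\geq\eta_d\sin^{d-1}\vartheta_x\geq\frac\omega{A_d},\\
 \int_0^{\sin\vartheta_x}\frac{\rho^d\dd\rho}{\sqrt{1-\rho^2}}&\geq\frac{\sin^{d+1}\vartheta_x}{d+1}=\frac{\omega}{4A_d\,(0.866d+1.134)} .
\end{align*}
Since $\frac{6.64}{(d+7)^2}\leq\frac{0.64}d$ and $\frac{0.18}{d+7}\leq\frac{0.16}{0.866d+1.134}$, we conclude that
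\[
 N_x(w)\leq0.64\,A_d\;w^*\diag\Bigl(\frac{\tr M_x}d,\,M_x\Bigr)w .
\]
The kernel $K$ vanishes for $\|x\|\geq2$. So for $X$ as in (iii), the estimates \eqref{eq:N} and \eqref{eq:caps} give
\begin{equation}\label{eq:off}
 \sum_{x\neq x'}|w_x^*K(x-x')w_{x'}|\leq0.64\,A_dB_0\sum_x\|w_x\|^2 .
\end{equation}

\paragraph{Step 4: Comparison of the constants.}
We have $B/B_0=\frac{(d+1)(d+3)(d+5)}{(d+2)(d+4)(d+6)}$. Hence the constant in \eqref{eq:off} is smaller than the one in \eqref{eq:K0} exactly when
\[
 \frac{Z_d}{\eta_d}<\frac{2.2\cdot5^{5/2}}{0.64}=192.1\ldots,\qquad
 Z_d=\Bigl(\frac45\Bigr)^{d/2}\frac{(d+2)(d+4)(d+6)(d+8)(d+10)}{(d+1)(d+3)(d+5)} .
\]
Direct evaluation gives $Z_2/\eta_2<176/0.955<185$ and $Z_3/\eta_3<168/0.933<181$, as well as $Z_4,Z_5<164$. Moreover,
\[
 \frac{Z_{d+2}}{Z_d}=\frac{4(d+1)(d+12)}{5(d+2)(d+7)}<1
\]
because $d^2-7d+22>0$. Therefore $Z_d/\eta_d<164/0.866<190$ for all $d\geq4$. This proves (iii).\qed

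\begin{thebibliography}{99}
\bibitem{ACHLT} N. Afkhami-Jeddi, H. Cohn, T. Hartman, D. de Laat, and A. Tajdini, ``High-dimensional sphere packing and the modular bootstrap,'' arXiv:2006.02560, 2020.
\bibitem{AS} D. Aggarwal and N. Stephens-Davidowitz, ``An improved constant in Banaszczyk's transference theorem,'' arXiv:1907.09020, 2019.
\bibitem{CM} S. Chen and A. Moitra, ``Algorithmic foundations for the diffraction limit,'' in \textit{Proc. STOC}, 2021, pp. 490--503.
\bibitem{CE} H. Cohn and N. Elkies, ``New upper bounds on sphere packings I,'' \textit{Ann. of Math.}, vol. 157, pp. 689--714, 2003.
\bibitem{CG} H. Cohn and F. Gon\c{c}alves, ``An optimal uncertainty principle in twelve dimensions via modular forms,'' \textit{Invent. Math.}, vol. 217, pp. 799--831, 2019.
\bibitem{DB} N. Diab and D. Batenkov, ``Spectra of multivariate Vandermonde matrices and min-max error bounds for the high-dimensional super-resolution problem,'' arXiv:2610.24670, 2026.
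\bibitem{DKO} M. Dostert, A. Kolpakov, and F. M. de Oliveira Filho, ``Semidefinite programming bounds for the average kissing number,'' arXiv:2003.11832, 2020.
\bibitem{FM} M. Ferreira Da Costa and U. Mitra, ``On the stability of super-resolution and a Beurling-Selberg type extremal problem,'' in \textit{Proc. IEEE ISIT}, 2022, pp. 1737--1742.
\bibitem{GFL} J. Gabet, M. Ferreira Da Costa, and K. Lee, ``Spectral conditioning of weighted multivariate Vandermonde operators via radial Beurling-Selberg approximation,'' arXiv:2611.18900, 2026.
\bibitem{Ho} M. Hockmann, ``Analysis of the sparse super resolution limit using the Cram\'er-Rao lower bound,'' \textit{IEEE Trans. Inf. Theory}, vol. 71, pp. 390--395, 2025. Numbering as in arXiv:2311.03178.
\bibitem{HK} M. Hockmann and S. Kunis, ``Weak sparse superresolution is well-conditioned,'' \textit{SIAM J. Imaging Sci.}, vol. 16, pp. SC1--SC13, 2023.
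\bibitem{KL} V. Komornik and P. Loreti, \textit{Fourier Series in Control Theory}. Springer, 2005.
\bibitem{OA} OpenAI, ``Ten advances in mathematics and theoretical computer science,'' preprint, 2026.
\bibitem{St} E. M. Stein, \textit{Singular Integrals and Differentiability Properties of Functions}. Princeton University Press, 1970.
\bibitem{Zo} V. M. Zolotarev, \textit{One-Dimensional Stable Distributions}. American Mathematical Society, 1986.
\end{thebibliography}
\end{document}
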